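\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rank}{\mathrm{rank}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the best rank-2 Nonnegative Matrix Factorizations\\ of a matrix with a spectral gap}
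\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lindy, Noferini and Van Dooren described all nonnegative factorizations of a nonnegative matrix of rank $2$ by means of two scalar parameters. We extend this description to the best nonnegative rank-$2$ factorizations of a nonnegative matrix of any rank whose singular values satisfy $\sigma_3\le\sigma_2/36$: once two angles are fixed, the factors solve a strongly convex problem. This leads to an algorithm that, for an $m\times n$ input, comes within a factor $1+\varepsilon$ of the optimal error in $O(mn\varepsilon^{-3})$ flops, up to logarithmic factors. We also show that the exact problem remains NP-hard when $\sigma_3/\sigma_2$ is arbitrarily small and the truncated SVD has a single negative entry, which answers a question of Vandaele.
\end{abstract}

\section{Introduction}

Let $N\in\R^{m\times n}$ be entrywise nonnegative, written $N\ge0$. A rank-$2$ \emph{Nonnegative Matrix Factorization} (NMF) approximates $N$ by $LR^\top$, where $L\in\R^{m\times2}$ and $R\in\R^{n\times 2}$ are nonnegative. We write $\opt(N)$ for the least possible value of $\|N-LR^\top\|_F$. A pair $(L,R)$ attaining it is a \emph{best rank-$2$ NMF}, and its product is a \emph{best approximation}. The problem arises in hierarchical clustering and in role modeling of graphs; see \cite{Gillis,LNV}.

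Every nonnegative matrix of rank at most $2$ has an exact factorization of this form \cite{Thomas}. Extending work on the symmetric case \cite{KG}, Lindy, Noferini and Van Dooren \cite[Theorem 2.8]{LNV} found all of them. Up to scaling and permutation, they arise from the Singular Value Decomposition (SVD) through a $2\times2$ transformation whose two parameters range over a rectangle. For $N$ of larger rank, this still gives the best rank-$2$ NMFs if the rank-$2$ truncated SVD $M_2$ is unique and nonnegative. When $M_2$ has negative entries, \cite{LNV} proposes a heuristic that clips its singular vectors.

The general problem is strongly NP-hard, as proved by Vandaele \cite{Vandaele}, who also reports a concurrent NP-hardness proof posted by Colbrook. Vandaele asks what happens when $M_2$ has a fixed number of negative entries, and in particular only one. On the algorithmic side, Arora et al.\ \cite{AGKM} obtain the error $O(\sqrt\varepsilon)\|N\|_F$ in time $2^{\mathrm{poly}(\log(1/\varepsilon))}\mathrm{poly}(m,n)$ whenever $\opt(N)\le\varepsilon\|N\|_F$. For the projective variant of NMF, Bhaskara et al.\ \cite{BMPVW} obtain the ratio $1+\varepsilon$ in time exponential in $1/\varepsilon$. Their framework guesses some coefficients and then solves a convex problem, and our approach has the same general shape.

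In this paper we replace the hypothesis $\sigma_3=0$ of \cite[Theorem 2.8]{LNV} by $\sigma_3\le\sigma_2/36$, and show that two parameters still suffice. Nothing is assumed about $\sigma_1$, the size of $N$, its zero pattern, or the signs in $M_2$. By Weyl's inequalities, the hypothesis holds for a nonnegative matrix $N_2+W$ as soon as $N_2$ has rank $2$ and $\|W\|_2\le\sigma_2(N_2)/37$. For instance, if $N_2$ is $n\times n$ with $\sigma_2(N_2)$ of order $n$, it holds with high probability for large $n$ when $W$ has independent, centered and uniformly bounded entries.

Below, $\|\cdot\|$ is the Frobenius norm of a matrix or the Euclidean norm of a vector, $\langle\cdot,\cdot\rangle$ is the associated inner product, and $\|\cdot\|_2$ is the spectral norm. Vectors are in bold font, and $\bx_\pm=\max(\pm\bx,0)$ entrywise.

The paper is organized as follows. Section \ref{sec:theory} leads to the parametrization, Theorem \ref{th:main}. In Section \ref{sec:alg} we derive from it an approximation algorithm whose cost is polynomial in $1/\varepsilon$ and nearly linear in $mn$ (Theorem \ref{th:alg}). Section \ref{sec:hard} answers Vandaele's question (Theorem \ref{th:hard}). It also shows that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm is exact on our class, and the constant $1/36$ in Theorem \ref{th:alg} cannot be raised to $0.93$. Section \ref{sec:end} lists some open questions.

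\section{Best rank-$2$ NMF under a spectral gap}\label{sec:theory}

Let $N\ge0$ have singular values $\sigma_1\ge\sigma_2\ge\sigma_3\ge\dots$, where $\sigma_2>0$, and where $\sigma_3=0$ if $\rank\,N=2$. By the Perron--Frobenius theorem, we can take the dominant singular vectors $\bu_1,\bv_1$ nonnegative. We set
\[
U=[\bu_1\ \bu_2],\quad V=[\bv_1\ \bv_2],\quad \Sigma=\mathrm{diag}(\sigma_1,\sigma_2),\quad M_2=U\Sigma V^\top,\quad E=N-M_2 .
\]
Thus $U^\top E=0$, $EV=0$ and $\|E\|_2=\sigma_3$. By \cite{Thomas}, $\opt(N)$ is the distance from $N$ to the closed set of nonnegative matrices of rank at most $2$.

\subsection{Distance from the truncated SVD}

We first bound the cost of nonnegativity independently of $\sigma_1$. As in \cite{LNV}, we clip the second singular vectors. The new point is to choose the thresholds so that both vectors lose the same mass.

\begin{lemma}\label{lem:clip}
If $\sigma_3<\sigma_2/2$, then $\opt(N)^2\le\|E\|^2+4\sigma_3(\sigma_2-\sigma_3)$.
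\end{lemma}

\begin{proof}
Both sides are continuous in $N$, so we may assume that $N$, and hence $\bu_1$ and $\bv_1$, are positive. Let $r=\sigma_3/\sigma_2$. For $x>0$, put $y=\sigma_1/(\sigma_2x)$ and
\[
\ba=(\bu_2-x\bu_1)_+,\qquad \bb=(-\bv_2-y\bv_1)_+ .
\]
We have $\bb=0$ for small $x$ and $\ba=0$ for large $x$. Hence we can fix $x$ so that $\|\ba\|^2=\|\bb\|^2=:p$. Define the nonnegative numbers
\[
k=x\,\ba^\top\bu_1,\qquad l=y\,\bb^\top\bv_1,\qquad w=p+k+l .
\]
Then $\ba^\top\bu_2=p+k$ and $\bb^\top\bv_2=-(p+l)$. The component of $\ba$ orthogonal to $\bu_2$ has squared norm $p-(p+k)^2\le p(1-p-2k)$, and the same holds for $\bb,\bv_2,l$. The inequality of the means therefore gives $|\ba^\top E\bb|\le\sigma_3p(1-w)$. Since $N\ge0$,
\[
0\le\ba^\top N\bb=\sigma_2kl-\sigma_2(p+k)(p+l)+\ba^\top E\bb\le\sigma_2p\,\big(r(1-w)-w\big).
\]
It follows that $w\le r/(1+r)$; when $p=0$ this is clear, because then $w=0$.

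Repeat the construction with $(-\bu_2,-\bv_2)$ in place of $(\bu_2,\bv_2)$, and mark the resulting quantities by a prime. Let $\bar p=p+p'$, and define $\bar k,\bar l,\bar w$ in the same way, so that $\bar w\le 2r/(1+r)$. The vectors
\[
\bar\bu=\bu_2-\ba+\ba',\qquad\bar\bv=\bv_2+\bb-\bb'
\]
satisfy $-x'\bu_1\le\bar\bu\le x\bu_1$ and $-y\bv_1\le\bar\bv\le y'\bv_1$. Consequently
\[
X=\sigma_1\bu_1\bv_1^\top+\lambda\sigma_2\bar\bu\bar\bv^\top\ge0\qquad\text{for all }\lambda\in[0,1].
\]
As $\ba$ and $\ba'$ have disjoint supports,
\[
\|\bar\bu-\bu_2\|^2=\bar p,\qquad \bar\bu^\top\bu_2=1-\bar p-\bar k,\qquad\|\bar\bu\|^2=1-\bar p-2\bar k ,
\]
and likewise for $\bar\bv,\bv_2,\bar l$. Arguing as before, we get $\|\bar\bu\|\|\bar\bv\|\le1-\bar w$ and $|\bar\bu^\top E\bar\bv|\le\sigma_3\bar p(1-\bar w)$. Hence
\begin{align*}
\bar\bu^\top(N-\sigma_1\bu_1\bv_1^\top)\bar\bv
&\ge\sigma_2(1-\bar p-\bar k)(1-\bar p-\bar l)-\sigma_3\bar p(1-\bar w)\\
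&\ge\sigma_2(1-\bar w)\big(1-(1+r)\bar p\big)\ \ge\ \sigma_2(1-\bar w)(1-2r).
\end{align*}
The choice $\lambda=(1-2r)/(1-\bar w)$ lies in $[0,1]$ and yields
\[
\|N-X\|^2\le\|E\|^2+\sigma_2^2-\sigma_2^2(1-2r)^2 .\qedhere
\]
\end{proof}

The next lemma is a standard consequence of the Eckart--Young theorem.

\begin{lemma}\label{lem:growth}
Let $M$ be a real matrix with $\sigma_k(M)>0$ and $\sigma_{k+1}(M)\le r\sigma_k(M)$, where $r<1$. Let $M_k$ be its rank-$k$ truncated SVD, and let $\rank\,X\le k$. Then
\begin{equation}\label{eq:growth}
(1-r)\|X-M_k\|^2\le\|M-X\|^2-\|M-M_k\|^2 .
\end{equation}
If moreover $\|M'-X\|\le\|M'-M_k\|$ for some matrix $M'$, then
\begin{equation}\label{eq:lip}
(1-r)\|X-M_k\|\le2\|M-M'\| .
\end{equation}
\end{lemma}

\begin{proof}
For $r>0$, the matrix $M_k$ is also a nearest matrix of rank $k$ to $M_k+(M-M_k)/r$. Therefore $2\langle M-M_k,X-M_k\rangle\le r\|X-M_k\|^2$, which is equivalent to \eqref{eq:growth}. The case $r=0$ is trivial. Under the additional hypothesis, the right-hand side of \eqref{eq:growth} is at most $2\langle M'-M,X-M_k\rangle$, and \eqref{eq:lip} follows.
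\end{proof}

Combining Lemma \ref{lem:clip} with \eqref{eq:growth} for $r=\sigma_3/\sigma_2$, we can locate all best approximations.

\begin{corollary}\label{cor:close}
If $\sigma_3<\sigma_2/2$, then every best approximation $X$ of $N$ satisfies $\|X-M_2\|\le2\sqrt{\sigma_2\sigma_3}$.
\end{corollary}

\subsection{A convex reformulation}

From here to the end of Section \ref{sec:alg}, we assume $\sigma_3\le\sigma_2/36$. In the proofs we rescale $N$ so that $\sigma_2=1$. For a pair $z=(A,B)\in\R^{m\times2}\times\R^{n\times2}$, with $\|z\|^2=\|A\|^2+\|B\|^2$, define
\[
\widehat U_z=(U\Sigma+A)\Sigma^{-1/2},\qquad\widehat V_z=(V\Sigma+B)\Sigma^{-1/2},\qquad X(z)=\widehat U_z\widehat V_z^\top,
\]
\[
F(z)=\|N-X(z)\|^2,\qquad \cB=\{z:\ U^\top A=0,\ \|z\|\le\tfrac25\sigma_2\}.
\]
For $z=0$ we recover the scaled singular vectors of \cite{LNV}. Removing the freedom of a factorization in order to gain local convexity is a familiar device in unconstrained problems \cite{CLC}. Here we need a convex region large enough to contain every constrained optimum, however large $\sigma_1/\sigma_2$ may be.

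Let $z\in\cB$, and write $a=\|A\|$, $b=\|B\|$ and $Z=V+B\Sigma^{-1}$. The singular values of $Z$ lie in $[1-b,1+b]$, and
\begin{equation}\label{eq:split}
X(z)-M_2=UB^\top+AZ^\top,\qquad F(z)=\|B\|^2+\|AZ^\top-E\|^2 .
\end{equation}
In particular, $X(z)$ has rank $2$, and it determines first $B$ and then $A$.

\begin{lemma}\label{lem:chart}
Every best approximation of $N$ equals $X(z)$ for a unique $z\in\cB$. This $z$ satisfies $\|z\|\le3\,\opt(N)$.
\end{lemma}

\begin{proof}
Let $X$ be a best approximation, so that $\|X-M_2\|\le1/3$ by Corollary \ref{cor:close}. Put $B=(X-M_2)^\top U$. Then $b\le1/3$, so $U^\top X=\Sigma Z^\top$ has rank $2$, and the rows of $Z^\top$ span the row space of $X$. Hence $(I-UU^\top)X=AZ^\top$ for a unique $A$. We obtain $U^\top A=0$, $X=X(A,B)$ and
\[
b^2+a^2(1-b)^2\le\|X-M_2\|^2\le\tfrac19 .
\]
This gives $\|z\|\le\frac32\|X-M_2\|\le\frac32(\opt(N)+\|E\|)\le3\,\opt(N)$. If $a^2+b^2>\frac4{25}$, it also gives
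\[
\tfrac19>\tfrac4{25}(1-b)^2+b^3(2-b)\ge\tfrac4{25}(1-b)^2+\tfrac53b^3 .
\]
The last function is convex for $b\ge0$. At $b=\frac29$, its value exceeds $0.115$ and its slope has modulus less than $0.002$. It therefore exceeds $\frac19$ on $[0,\frac13]$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:convex}
At every $z\in\cB$, the second derivative of $F$ in a direction $\dot z=(\dot A,\dot B)$ with $U^\top\dot A=0$ lies between $\frac1{20}\|\dot z\|^2$ and $8\|\dot z\|^2$.
\end{lemma}

\begin{proof}
Put $\dot Z=\dot B\Sigma^{-1}$. By \eqref{eq:split},
\[
\tfrac12F''=\|\dot B\|^2+\|\dot AZ^\top+A\dot Z^\top\|^2+2\langle AZ^\top-E,\dot A\dot Z^\top\rangle .
\]
Let $s=\|\dot AZ^\top\|\ge(1-b)\|\dot A\|$ and $t=\|\dot B\|\ge\|\dot Z\|$. The middle term is at least $s^2-2ast$. The last term has modulus at most $2(a(1+b)+\sigma_3)\|\dot A\|\,t$. Thus
\[
\tfrac12F''\ge s^2+t^2-2st\,\frac{2a+\sigma_3}{1-b}.
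\]
Now $2a+b+\sigma_3\le\frac25\sqrt5+\frac1{36}<0.93$, so the fraction is less than $0.93$. We conclude that $\frac12F''\ge0.07(s^2+t^2)\ge0.07\cdot0.36\,\|\dot z\|^2$. In the other direction,
\[
\tfrac12F''\le t^2+(1.4\|\dot A\|+0.4t)^2+1.2\|\dot A\|t\le4\|\dot z\|^2 .\qedhere
\]
\end{proof}

\subsection{A parametrization of the best rank-$2$ NMFs}

Let $\Theta$ be the set of pairs $\theta=(\theta_1,\theta_2)$ with $-\frac\pi2\le\theta_2<\theta_1\le\frac\pi2$ and $\theta_1-\theta_2<\pi$. For $\theta\in\Theta$, consider the invertible matrix
\[
T_\theta=\begin{bmatrix}\cos\theta_1&\cos\theta_2\\ \sin\theta_1&\sin\theta_2\end{bmatrix}
\]
and the problem
\begin{equation}\label{eq:P}
\err(\theta)=\min\big\{F(z):\ z\in\cB,\ \ \widehat U_zT_\theta\ge0,\ \ \widehat V_zT_\theta^{-\top}\ge0\big\},
\end{equation}
where $\err(\theta)=+\infty$ if no $z$ is feasible. For fixed $\theta$, the two matrix inequalities are linear in $z$.

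\begin{theorem}\label{th:main}
Let $N\ge0$ satisfy $\sigma_2>0$ and $\sigma_3\le\sigma_2/36$. Then:
\begin{enumerate}
\item For each $\theta\in\Theta$, problem \eqref{eq:P} is strongly convex. When feasible, it has a unique solution $z(\theta)$. Moreover, $\min_\Theta\err=\opt(N)^2$.
\item The best rank-$2$ NMFs of $N$ are precisely the pairs
\begin{equation}\label{eq:LR}
L=\widehat U_{z(\theta)}\,T_\theta DP,\qquad R^\top=(T_\theta DP)^{-1}\,\widehat V_{z(\theta)}^\top ,
\end{equation}
where $\theta$ minimizes $\err$, the matrix $D$ is diagonal with positive diagonal entries, and $P$ is a $2\times2$ permutation matrix. Each best rank-$2$ NMF occurs exactly once.
\item The minimizers of $\err$ form a disjoint union of closed, possibly degenerate, rectangles. There is one rectangle for each best approximation, and $z(\theta)$ is constant on it.
\end{enumerate}
\end{theorem}

\begin{proof}
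The feasible set of \eqref{eq:P} is compact and convex, and $F$ is strongly convex on it by Lemma \ref{lem:convex}. Every feasible point gives nonnegative factors of $X(z)$, so $\err(\theta)\ge\opt(N)^2$.

Let $(L,R)$ be a best rank-$2$ NMF. By Lemma \ref{lem:chart}, $LR^\top=\widehat U_z\widehat V_z^\top$ for a unique $z\in\cB$. This matrix has rank $2$, so $L=\widehat U_zS$ and $R^\top=S^{-1}\widehat V_z^\top$ for a unique invertible $S$. From $U^\top A=0$ we get
\begin{equation}\label{eq:half}
\bu_1^\top\widehat U_z=[\,\sigma_1^{1/2}\ \ 0\,].
\end{equation}
Since $\bu_1^\top L\ge0$, the columns of $S$ are two independent vectors of the closed right half-plane. Normalizing them and sorting them by angle gives a unique factorization $S=T_\theta DP$ with $\theta\in\Theta$. The point $z$ is then feasible for \eqref{eq:P} and has value $\opt(N)^2$. Hence $\theta$ minimizes $\err$ and $z=z(\theta)$. Conversely, if $\theta$ minimizes $\err$, then the factors \eqref{eq:LR} are nonnegative and have error $\opt(N)$. This proves items 1 and 2.

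Finally, fix a best approximation $X(z)$. Let $\mathcal K_{\rm in}\subset\R^2$ be the cone generated by the rows of $\widehat V_z$, and let $\mathcal K_{\rm out}=\{\bw:\widehat U_z\bw\ge0\}$. We have $\mathcal K_{\rm in}\subseteq\mathcal K_{\rm out}$ because $X(z)\ge0$. As both factors have rank $2$, the first cone has nonempty interior and the second contains no line. By \eqref{eq:half}, both lie in the closed right half-plane. Let $[\phi_-,\phi_+]\subseteq[\psi_-,\psi_+]$ be their intervals of angles. The constraints of \eqref{eq:P} say that the cone generated by the columns of $T_\theta$ lies between $\mathcal K_{\rm in}$ and $\mathcal K_{\rm out}$. Therefore, the minimizers $\theta$ with $z(\theta)=z$ form the rectangle
\begin{equation}\label{eq:rect}
\phi_+\le\theta_1\le\psi_+,\qquad\psi_-\le\theta_2\le\phi_- .
\end{equation}
This proves item 3.
\end{proof}

\begin{remark}
If $\sigma_3=0$, the only best approximation is $N=X(0)$. When $\bu_1$ and $\bv_1$ are positive, the substitution $t_1=\tan\theta_1$, $t_2=-\cot\theta_2$ turns \eqref{eq:LR} and \eqref{eq:rect} into \cite[Theorem 2.8]{LNV}. Thus, in general, neither parameter can be dropped.
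\end{remark}

\begin{remark}
Some hypothesis on $N$ is necessary. Under Theorem \ref{th:main}, the best approximations are the image of a planar set under a semialgebraic map, so they form a set of dimension at most $2$. For $N=I_n$, every matrix $\bx\bx^\top+\by\by^\top$ with $\bx,\by\ge0$ orthonormal is a best approximation, and these form a set of dimension $n-2$.
\end{remark}

\section{An algorithm with a relative error guarantee}\label{sec:alg}

Theorem \ref{th:main} reduces the problem to a search in the plane. A uniform grid does not suffice for a relative guarantee, because $\opt(N)$ may be tiny compared with $\sigma_2$. We therefore adapt the grid to the data. We count flops in exact arithmetic, square roots included, and take $U,\Sigma,V$ as given. We assume $\sigma_3>0$ and keep the normalization $\sigma_2=1$.

\subsection{A grid for the two angles}

Let $\Pi$ be the polygonal path through $(0,-1)$, $(1,-1)$, $(1,1)$, $(0,1)$, ordered by increasing angle. Call $W=[\bw_1\ \bw_2]$ \emph{admissible} if $\bw_1,\bw_2\in\Pi$, $\bw_1$ comes strictly after $\bw_2$, and $\bw_1\ne-\bw_2$. Up to positive scalings of the columns, the admissible matrices are the matrices $\Sigma^{1/2}T_\theta$. For $\bw=(s,t)$, put $\bw^\perp=(t,-s)$. The factors
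\begin{equation}\label{eq:factors}
L=(U\Sigma+A)\Sigma^{-1}W,\qquad R=(V\Sigma+B)W^{-\top}
\end{equation}
of $X(z)$ are nonnegative if and only if $z$ belongs to
\[
\cC_W=\big\{z:\ (U\Sigma+A)\Sigma^{-1}\bw_k\ge0,\ \ (-1)^{k+1}(V\Sigma+B)\bw_k^\perp\ge0,\ \ k=1,2\big\}.
\]
We do not impose $z\in\cB$ in this definition. Hence $\cC_W$ is a product of translated planar cones, one for each row of $A$ or $B$, and projecting onto it costs $O(m+n)$ flops.

Cut $\Pi$ at the points $(1,\pm2^{-j})$, for $0\le j\le\lceil\log_2\sigma_1\rceil$. On each resulting segment $I$, we have $1\le\|\bw\|\le\sqrt2$ and $c_I/2\le\|\Sigma^{-1}\bw\|\le c_I$, where $c_I=\max_{\bw\in I}\|\Sigma^{-1}\bw\|\le\sqrt2$. Also, neither $\bw$ nor $\Sigma^{-1}\bw$ turns by more than $\pi/2$ along $I$. For $\bw\in I$ and $k=1,2$, we measure the violation of the constraints by
\[
g_k(\bw;z)=\max\Big\{\tfrac1{c_I}\big\|\big((U\Sigma+A)\Sigma^{-1}\bw\big)_-\big\|,\ \tfrac12\big\|\big((-1)^{k+1}(V\Sigma+B)\bw^\perp\big)_-\big\|\Big\}.
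\]
This function is convex in $\bw\in I$, and $|g_k(\bw;z)-g_k(\bw;0)|\le\|z\|$.

Given $\delta>0$, the \emph{window} $\{\bw\in I:g_k(\bw;0)\le\delta\}$ is a segment, possibly empty. Its endpoints are found by sorting $m+n$ breakpoints and solving quadratic equations. Place $\lceil1/\varepsilon\rceil+1$ equally spaced points in each nonempty window, endpoints included. Let $\mathcal G_k(\delta)$ be the set of all these points, over all segments $I$.

\begin{lemma}\label{lem:grid}
Let $X(z^*)$, with $z^*\in\cB$, be a best approximation. If $\|z^*\|\le\delta\le1$ and $\varepsilon\le1/30$, then some admissible $W$ with $\bw_k\in\mathcal G_k(\delta)$ for $k=1,2$ satisfies $\dist(z^*,\cC_W)\le16\varepsilon\delta$.
\end{lemma}

\begin{proof}
By Theorem \ref{th:main}, $z^*=(A^*,B^*)\in\cC_{W^*}$ for an admissible $W^*$. Since $g_k(\bw_k^*;z^*)=0$, the point $\bw_k^*$ lies in a window, and on this window $g_k(\cdot\,;z^*)\le2\delta$. Move from $\bw_k^*$ towards the farther endpoint of the window, and stop at the first grid point $\bw_k$. This covers at most a fraction $2\varepsilon$ of the way. By convexity,
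\begin{equation}\label{eq:viol}
g_k(\bw;z^*)\le4\varepsilon\delta\qquad\text{for all $\bw$ between $\bw_k^*$ and $\bw_k$.}
\end{equation}

Suppose that $\bw_1$ does not come strictly after $\bw_2$. Then the two segments in \eqref{eq:viol} share a point $\bw$, and so $\|(V\Sigma+B^*)\bw^\perp\|\le16\varepsilon$. This is impossible, as that norm is at least $3/5$. Suppose next that $\bw_1=-\bw_2=(0,1)$. Then $\|(U\Sigma+A^*)\Sigma^{-1}\bw_1\|\le8\sqrt2\,\varepsilon$, whereas $U^\top A^*=0$ makes that norm at least $1$. Hence $W$ is admissible.

In passing from $W^*$ to $W$, each edge of each planar cone turns by at most $\pi/2$. A point of the old cone that is outside the new one lies in the sector swept by one edge. Its distance from that edge equals its distance from the corresponding half-plane. By \eqref{eq:viol} and the bounds on $\|\bw\|$ and $\|\Sigma^{-1}\bw\|$, the squares of all these distances add up to at most $4(8\varepsilon\delta)^2$.
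\end{proof}

\subsection{The algorithm and its cost}

Let $J=\max(0,\lceil-\log_2\|E\|\rceil)$. For every $\delta\in\{2^{-j}:0\le j\le J\}$ and every admissible $W$ with $\bw_k\in\mathcal G_k(\delta)$, perform two steps.
\begin{enumerate}
\item Find $z\in\cB$ that minimizes $\Phi_W(z)=F(z)+\varepsilon^{-1}\dist(z,\cC_W)^2$ over $\cB$ up to the additive error $\varepsilon\|E\|^2$.
\item Project $z$ onto $\cC_W$, and form the factors \eqref{eq:factors} of the projected point.
\end{enumerate}
Return the pair of factors with the smallest error.

\begin{theorem}\label{th:alg}
Let $N\ge0$ satisfy $0<\sigma_3\le\sigma_2/36$, let $0<\varepsilon\le1/30$, and put $\Lambda=\log\frac{mn\sigma_1}{\varepsilon\sigma_3}$. The algorithm uses $O(mn\,\varepsilon^{-3}\Lambda^4)$ flops and returns $L,R\ge0$ such that
\[
\|N-LR^\top\|\le(1+O(\varepsilon))\,\opt(N).
\]
The implied constants are absolute, so rescaling $\varepsilon$ gives the ratio $1+\varepsilon$.
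\end{theorem}

\begin{proof}
Let $X(z^*)$ be a best approximation, and let $\delta$ be the smallest tested value with $\delta\ge\|z^*\|$. Either $\delta<2\|z^*\|$, or $\delta=2^{-J}\le\|E\|$. In both cases $\delta\le6\,\opt(N)$, by Lemma \ref{lem:chart}. For the matrix $W$ of Lemma \ref{lem:grid}, Step 1 thus finds $z$ with
\[
\Phi_W(z)\le\Phi_W(z^*)+\varepsilon\|E\|^2\le(1+O(\varepsilon))\,\opt(N)^2 .
\]
Let $z'=z+(\dot A,\dot B)$ be the projection of $z$ onto $\cC_W$, and let $d=\|z'-z\|$. Then $d\le\|z-z^*\|+16\varepsilon\le2$, and
\[
X(z')-X(z)=\dot AZ^\top+(U+A\Sigma^{-1})\dot B^\top+\dot A\Sigma^{-1}\dot B^\top
\]
has norm at most $2d+d^2/2\le3d$. By the Cauchy--Schwarz inequality,
\[
\|N-X(z')\|^2\le\big(\sqrt{F(z)}+3d\big)^2\le(1+9\varepsilon)\,\Phi_W(z),
\]
which proves the error bound.

There are $O(\Lambda)$ values of $\delta$, and $O(\Lambda^2/\varepsilon^2)$ matrices $W$ for each. By Lemma \ref{lem:convex}, $\Phi_W$ is $\frac1{20}$-strongly convex on $\cB$, and its gradient along $\{U^\top A=0\}$ is $(8+2/\varepsilon)$-Lipschitz there. The projected gradient method converges linearly, with a number of iterations proportional to the ratio of these constants times the logarithm of the inverse accuracy \cite[Chapter 10]{Beck}. Step 1 therefore needs $O(\Lambda/\varepsilon)$ iterations. Each costs $O(mn)$ flops, since $\cB$ is a ball in a subspace of codimension $4$. The remaining work is of lower order.
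\end{proof}

\section{Inputs with one negative entry in $M_2$}\label{sec:hard}

We now study the problem of deciding whether $\opt(N)^2\le t$, for rational $N\ge0$ and $t$. Theorem \ref{th:hard} below shows that it is NP-hard even for inputs that satisfy the hypothesis of Theorem \ref{th:main} and have only one negative entry in $M_2$.

\subsection{Two embeddings}

In this subsection, $\Delta\ge2$ bounds the dimensions and the norms of the data, as well as the reciprocals of the entries of the positive vectors $\bp,\bq$ (in Lemma \ref{lem:border}) or $\bc$ (in Lemma \ref{lem:qp}). We write $O_\Delta(t)$ for a quantity of norm at most $t$ times a fixed power of $\Delta$. The parameters $K$ and $1/\eta$ exceed a sufficiently large fixed power of $\Delta$.

For a real matrix $M$ and positive vectors $\bp,\bq$, let $M_1$ be the rank-$1$ truncated SVD of $M$, and set
\[
\nu(M,\bp,\bq)=\min\{\|M-Z\|:\ \rank\,Z\le1,\ Z\ge-\bp\bq^\top\}.
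\]
The heavy border and the Schur complement in the next lemma follow \cite{Vandaele}.

\begin{lemma}\label{lem:border}
Suppose that $M\ge-\bp\bq^\top$, $\sigma_1(M)\ge1$ and $\sigma_2(M)\le0.99\,\sigma_1(M)$. Put $\tilde\bp=(K,\bp)$, $\tilde\bq=(K,\bq)$ and
\[
N=\tilde\bp\tilde\bq^\top+(0\oplus M)\ge0 .
\]
Then, up to errors $O_\Delta(1/K)$, we have $\opt(N)=\nu(M,\bp,\bq)$, $\sigma_{i+1}(N)=\sigma_i(M)$ for $i\ge1$, and $M_2=\tilde\bp\tilde\bq^\top+(0\oplus M_1)$.
\end{lemma}

\begin{proof}
The matrices $\tilde\bp\tilde\bq^\top+(0\oplus Z)$ show that $\opt(N)\le\nu\le\|M\|$. Hence a best approximation has the form
\[
\begin{bmatrix}x_0&\by^\top\\ \bx&X'\end{bmatrix},\quad x_0=K^2+O_\Delta(1),\quad\bx=K\bp+O_\Delta(1),\quad\by=K\bq+O_\Delta(1).
\]
Thus $\bx\by^\top/x_0=\bp\bq^\top+O_\Delta(1/K)$. The Schur complement $Z=X'-\bx\by^\top/x_0$ has rank at most $1$, and satisfies
\[
\|M-Z\|\le\opt(N)+O_\Delta(1/K),\qquad Z\ge-(1+O_\Delta(1/K))\,\bp\bq^\top .
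\]
Dividing $Z$ by $1+O_\Delta(1/K)$ gives $\nu\le\opt(N)+O_\Delta(1/K)$.

Next, choose rotations $Q_1,Q_2=I+O_\Delta(1/K)$ whose first columns are parallel to $\tilde\bp$ and $\tilde\bq$, respectively. The matrix
\[
N'=Q_1\big(\|\tilde\bp\|\|\tilde\bq\|\oplus M\big)Q_2^\top=\tilde\bp\tilde\bq^\top+Q_1(0\oplus M)Q_2^\top
\]
differs from $N$ by $O_\Delta(1/K)$, and its SVD is read off from that of $M$. The remaining claims follow from Weyl's inequalities and from \eqref{eq:lip}, applied to $N'$ with $X=M_2$.
\end{proof}

\begin{lemma}\label{lem:qp}
Let $G$ be a matrix with $\|G\|_2\le1/2$ whose first column is nonpositive, and let $\bc$ be a positive vector. Define
\[
f(\ba,\bb)=\|\ba-\bx\|^2+\|\bb-\by\|^2-2\ba^\top G\bb,\qquad f_*=\min\{f(\ba,\bb):b_1\ba\le\bc\},
\]
and let $(\ba^\circ,\bb^\circ)$ be the unconstrained minimizer of $f$. Put
\[
M=-\begin{bmatrix}1&\eta\by^\top\\ \eta\bx&G\end{bmatrix},\qquad\bp=(\eta^{-2},\eta\bc),\qquad\bq=(\eta^{-2},\eta,\eta^{-2},\dots,\eta^{-2}).
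\]
Then $M\ge-\bp\bq^\top$ and
\[
\nu(M,\bp,\bq)^2=\|G\|^2+\eta^2\big(f_*+O_\Delta(\eta)\big).
\]
In the positions of the first column of $G$, the entries of $\bp\bq^\top+M_1$ are $\eta^2\big(c_i-a_i^\circ b_1^\circ+O_\Delta(\sqrt\eta)\big)$. All its other entries are at least $1$.
\end{lemma}

\begin{proof}
The entries of $\bp\bq^\top$ are $\eta^2c_i$ in the positions of the first column of $G$, and at least $1/(\Delta\eta)$ elsewhere. Hence $M\ge-\bp\bq^\top$.

Both $M_1$ and a minimizer for $\nu$ are at least as close to $M$ as the feasible matrix $-(1\oplus0)$. By \eqref{eq:lip}, applied to $-(1\oplus G)$, each of them has the form
\[
Z=-\begin{bmatrix}1\\ \eta\ba\end{bmatrix}\begin{bmatrix}\zeta&\eta\bb^\top\end{bmatrix},\qquad\zeta=1+O_\Delta(\eta),\quad\ba,\bb=O_\Delta(1).
\]
For every matrix of this form, $Z\ge-\bp\bq^\top$ is equivalent to $b_1\ba\le\bc$, and
\[
\|M-Z\|^2=\|G\|^2+(1-\zeta)^2+\eta^2\big(f(\ba,\bb)+O_\Delta(\eta)\big).
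\]
The function $f$ is $1$-strongly convex. Its minimizers, constrained or not, have value at most $f(0,0)$ and so are $O_\Delta(1)$. Comparing with them for $\zeta=1$ gives the formula for $\nu$. It also shows that the vectors representing $M_1$ minimize $f$ up to $O_\Delta(\eta)$. These vectors are therefore within $O_\Delta(\sqrt\eta)$ of $(\ba^\circ,\bb^\circ)$.
\end{proof}

\subsection{Encoding satisfiability in one parameter}

A single nonconvex direction can make a quadratic program NP-hard \cite{PV}. We need an example in which the objective is close to a squared distance and its minimizer violates only one constraint. We build it by iterating a tent map, in the manner of \cite{Telgarsky}.

Take a Boolean formula with $d$ variables and $s$ clauses of three literals each. Put
\[
k=2d+s+2,\qquad\alpha=k^{-2},\qquad\rho=k^{-6},\qquad\mu=\rho^{2d+4}.
\]
By repeating clauses, we may assume that $k$ exceeds any given constant. In this subsection, the constants in $O(\cdot)$ are absolute. A vector $\bz\in\R^k$ has entries $z_i^+,z_i^-$ for the two literals of each variable $i$, and further entries $z_1^0,\dots,z_{s+2}^0$. Define the following affine functions of $(\xi,\bz)\in\R\times\R^k$:
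\begin{gather*}
h_1=\rho\xi,\qquad h_{i+1}=3\rho(z_i^++z_i^-)-6\rho^{i+1}\mu\quad(i<d),\\
\ell_j=\sum_{(i,\pm)\in\text{clause }j}\rho^{d+1-i}z_i^\pm-\rho^{d+1}\mu\quad(j\le s),\\
\ell_{s+1}=\rho(3\mu-\xi),\qquad\ell_{s+2}=\rho(3\mu+\xi).
\end{gather*}
Let
\[
\Gamma(\xi,\bz)=\sum_{i=1}^d\big[(z_i^+-z_i^--h_i)^2+2z_i^+z_i^-\big]+\sum_{j=1}^{s+2}(z_j^0-\ell_j)^2 .
\]
Each $h_i$ and $\ell_j$ is $O(\rho)(|\xi|+\mu+\|\bz\|)$. Expanding the squares shows that the moduli of the coefficients of the polynomial $\Gamma-\|\bz\|^2$ sum to $O(k\rho)$, and that
\begin{equation}\label{eq:Glow}
\Gamma\ge\|\bz\|^2-O(k\rho)\,\|\bz\|\,(|\xi|+\mu+\|\bz\|).
\end{equation}
Finally, for $a_0,b\in\R$ and $\ba\in\R^k$, set
\[
f_0(a_0,\ba,b)=(a_0-2)^2+(b-2)^2+\Gamma(\xi,\bz),\qquad\xi=1-b,\quad\bz=\alpha(2-b)\1-\ba .
\]

\begin{lemma}\label{lem:sat}
The minimum of $f_0$ subject to $a_0b\le1$ and $b\,\ba\le\alpha\1$ is at most $2+\mu^3$ if the formula is satisfiable, and is greater than $2+2\mu^3$ otherwise. The unconstrained minimizer satisfies $a_0b\ge3$ and $b\,\ba\le\frac12\alpha\1$.
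\end{lemma}

\begin{proof}
In the variables $(a_0,b,\bz)$, the function $f_0$ is the squared distance from $(2,2,0)$ plus a quadratic polynomial whose coefficients have moduli summing to $O(k\rho)$. Its minimizer is thus $(2,2,0)+O(k\rho)$. There $\ba=O(k^{-5})$, which gives the last claim. For the other claims we use the identity
\begin{equation}\label{eq:flat}
(1/b-2)^2+(b-2)^2=2+\xi^4/b^2 .
\end{equation}

Given a satisfying assignment, define $y_d=\pm\mu$ and then $y_i=\pm(y_{i+1}+6\mu)/3$, with the sign $+$ exactly for the true variables. Then $\mu\le|y_i|\le3\mu$. Take $\xi=y_1$ and $z_i^\pm=\rho^i(y_i)_\pm$, so that $h_i=\rho^iy_i$ and every $\ell_j$ is nonnegative. With $z_j^0=\ell_j$, we get $\bz\ge0$ and $\Gamma=0$. The point with $a_0=1/b$ is feasible because $b(2-b)\le1$. By \eqref{eq:flat}, its value is $2+O(\mu^4)\le2+\mu^3$.

Now let the formula be unsatisfiable. We claim that
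\begin{equation}\label{eq:gap}
\Gamma(\xi,\bz)\ge\rho^{2d+2}\mu^2/18\qquad\text{whenever }\bz\ge0 .
\end{equation}
Indeed, declare variable $i$ true when $z_i^+\ge z_i^-$, and take a clause $j$ that fails. If one of its literals has $z_i^\pm\ge\rho^i\mu/6$, then $2z_i^+z_i^-\ge\rho^{2i}\mu^2/18$. Otherwise $\ell_j\le-\rho^{d+1}\mu/2$, and the term $(z_j^0-\ell_j)^2$ proves the claim.

Suppose that a feasible point has $f_0\le2+2\mu^3$. By the first sentence of the proof, $(b-2)^2<9/4$, that is, $1/2<b<7/2$. The constraints give $a_0\le1/b<2$ and $\bz\ge-(\alpha\xi^2/b)\1$. In view of \eqref{eq:flat},
\begin{equation}\label{eq:key}
\bz\ge-2\alpha\xi^2\1,\qquad\xi^4/13+\Gamma(\xi,\bz)\le2\mu^3 .
\end{equation}
Together with \eqref{eq:Glow} and $\sqrt\mu\le\rho$, this yields $\|\bz\|=O(k\rho)(|\xi|+\mu)$.

Assume first that $|\xi|\ge6\mu$. The terms $2z_i^+z_i^-$ add up to at least $-4\alpha\xi^2\sqrt k\,\|\bz\|=-O(k^{-1/2})\rho|\xi|^3$. One of $\ell_{s+1},\ell_{s+2}$ is at most $-\rho|\xi|/2$, so the corresponding square in $\Gamma$ is at least
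\[
(\rho|\xi|/2-2\alpha\xi^2)_+^2\ge\rho^2\xi^2/8-4\alpha^2\xi^4 .
\]
For large $k$, it follows that
\[
\xi^4/13+\Gamma\ge\tfrac18\rho^2\xi^2-O(k^{-1/2})\rho|\xi|^3+\tfrac1{14}\xi^4\ge\tfrac1{16}\rho^2\xi^2>2\mu^3,
\]
contrary to \eqref{eq:key}.

Hence $|\xi|<6\mu$, and so $\|\bz\|=O(\mu)$ and $\|\bz-\bz_+\|=O(\mu^2)$. Between $\bz$ and $\bz_+$, the gradient of $\Gamma$ with respect to $\bz$ is $O(\mu)$. Therefore $\Gamma(\xi,\bz_+)=O(\mu^3)$. This contradicts \eqref{eq:gap}, because $\mu=\rho^{2d+4}$.
\end{proof}

\subsection{NP-hardness}

\begin{theorem}\label{th:hard}
Consider the problem of deciding whether $\opt(N)^2\le t$, for rational $N\ge0$ whose rank-$2$ truncated SVD has exactly one negative entry.
\begin{enumerate}
\item For every fixed $c>0$, the problem is NP-hard on inputs that also satisfy $\sigma_3\le\|N-M_2\|\le c\,\sigma_2$.
\item The problem is strongly NP-hard on inputs that also satisfy $\sigma_3\le0.93\,\sigma_2$.
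\end{enumerate}
Unless $\mathrm P=\mathrm{NP}$, the ratio $1+\varepsilon$ cannot be achieved in time polynomial in the input length and $\log(1/\varepsilon)$ on the first class, nor in time polynomial in the input length and $1/\varepsilon$ on the second.
\end{theorem}

\begin{proof}
For item 1, we bring $f_0$ into the form required by Lemma \ref{lem:qp}. With $\bar\ba=(a_0,\ba)$, we can write
\[
f_0=\bar\ba^\top Q\bar\ba+\lambda b^2+2b\,\bg^\top\bar\ba+\text{affine terms},
\]
where $Q$ is symmetric and
\[
\|Q-I\|_2=O(k^{-5}),\quad\lambda=1+k^{-3}+O(k^{-5}),\quad g_0=0,\quad g_i=k^{-2}+O(k^{-5})\ \ (i\ge1).
\]
Thus $\bg\ge0$, and $I-Q/\lambda$ is positive definite with trace $O(k^{-2})$.

We can compute in polynomial time a rational rectangular matrix $H$ with $HH^\top=I-Q/\lambda$. To do so, take an $LDL^\top$ decomposition and write each pivot $p/q$ as $pq/q^2$. Then use the binary digits of $pq$ to express it as a sum of $O(1+\log pq)$ squares.

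Let $G=[-\bg/\lambda\ \ H]$, so that $\|G\|=O(1/k)$. Let $\bc=(1,\alpha\1)$ and $\by=(y_1,0,\dots,0)$. Minimizing $f(\bar\ba,\bb)$ over all entries of $\bb$ except $b_1=b$ leaves a quadratic polynomial with the same terms of degree two as $f_0/\lambda$. Choose $\bx$ and $y_1$ to match the linear terms too. This polynomial then equals $f_0/\lambda+c_0$ for a computable rational $c_0$.

Apply Lemma \ref{lem:qp} and then Lemma \ref{lem:border}. Choose $\eta$, and afterwards $K$, so that the errors in the first lemma are small compared with $\mu^3$, and those in the second are small compared with $\eta^2\mu^3$. Both numbers need only polynomially many bits. By Lemma \ref{lem:sat}, the formula is satisfiable if and only if
\[
\opt(N)^2\le\|G\|^2+\eta^2\big((2+\tfrac32\mu^3)/\lambda+c_0\big),
\]
and the two cases are separated by a gap of order $\eta^2\mu^3$. By the last claim of Lemma \ref{lem:sat}, $M_2$ has exactly one negative entry, which corresponds to the constraint $a_0b\le1$. Finally, $\sigma_2=1+o(1)$ and $\|N-M_2\|=O(1/k)$, so the gap condition holds for large $k$.

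For item 2, we add a $2\times2$ block to Vandaele's construction. Take a graph on $n$ vertices, with $n$ large, adjacency matrix $A$ and clique number $\omega$. Put
\[
d=20n^3,\qquad C=dI+A-\tfrac n{n+1}\1\1^\top,\qquad\gamma=d-1+\tfrac\omega{n+1}.
\]
We use two facts from \cite[Section 2.2 and the proof of Lemma 2]{Vandaele}, the first of which rests on \cite{BG}. The maximum of $\bx^\top C\bx$ over nonnegative unit vectors is $\gamma$. Also, every $Z\ge-\1\1^\top$ of rank at most $1$ satisfies $\langle C,Z\rangle\le\gamma\|Z\|+n^2$. Let
\[
S=\frac{2d}3\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad M=S\oplus C,\qquad\bp=\bq=(1/d,\,d,\,\1),
\]
so that $M\ge-\bp\bq^\top$. The dominant eigenvalue of $M$ is the eigenvalue $-(1+\sqrt5)d/3$ of $S$, and all the others have modulus at most $d+2n$. Hence $\sigma_2(M)<0.929\,\sigma_1(M)$. The $(1,1)$ entry of $\bp\bq^\top+M_1$ is less than $-d/4$, and its other entries are at least $1/d$.

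Let $Z\ge-\bp\bq^\top$ have rank at most $1$, with diagonal blocks $Z'$ and $Z''$ matching $S$ and $C$. The Cauchy--Schwarz inequality gives $\|Z'\|+\|Z''\|\le\|Z\|$. Since $\|S+\frac{2d}3\be_1\be_1^\top\|_2=\frac{2\sqrt2}3d\le\gamma$ and $Z_{11}\ge-1/d^2$, we have $\langle S,Z'\rangle\le\gamma\|Z'\|+1$. Therefore $\langle M,Z\rangle\le\gamma\|Z\|+n^2+1$, and
\[
\|M\|^2-\gamma^2-2n^2-2\ \le\ \nu(M,\bp,\bq)^2\ \le\ \|M\|^2-\gamma^2 .
\]
The upper bound comes from $Z=0\oplus\gamma\bx\bx^\top$, with $\bx\ge0$ a maximizing unit vector. Raising $\omega$ by one raises $\gamma^2$ by at least $19n^2$. Lemma \ref{lem:border}, with $K$ polynomial in $n$, now reduces the clique problem to an instance of the required kind. All entries are polynomially bounded and have a polynomially bounded common denominator.

The last statement follows because the relative gap between the two answers is at least $2^{-\mathrm{poly}(k)}$ in item 1, and at least $1/\mathrm{poly}(n)$ in item 2.
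\end{proof}

\section{Concluding remarks}\label{sec:end}

We close with two questions. First, we do not claim that the constant $1/36$ is optimal. Theorems \ref{th:alg} and \ref{th:hard} leave open where, between $1/36$ and $0.93$, approximation in time polynomial in $1/\varepsilon$ ceases to be possible. Second, we have not tested the algorithm numerically. It would be useful to know whether a few values of $\theta$, chosen near the angles produced by the heuristic of \cite{LNV}, can replace the full grid on typical data.

\end{document}
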